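# The Exact Order of the Worst-Case Performance Gap in the Design Meta-Problem for Smooth Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verhoek and Matni select the model, sampling time, horizon and solver accuracy of a controller by minimizing a performance bound that is linear in a total error gain $L$. Their bound assumes an incrementally input-to-state stable ($\delta$ISS) baseline. We determine the true order of the gap for receding horizon control of smooth, unconstrained, cost-controllable systems whose Hamiltonian is strongly convex in the input. Model error is measured in a Lipschitz norm, and solver error is measured against the global optimum. No incremental stability is assumed. For small $L$, every design is exponentially stabilizing on a given ball. For each fixed plant, the worst gap over designs of gain at most $L$ is $L\beta(L)$, up to constants and an arbitrarily small change of the ball. Here $\beta(r)$ is the largest separation of two optimal trajectories that start within distance $r$. Hence a linear bound always holds, and it is tight on some ball exactly when some state has two optimal trajectories. The gap is quadratic on every ball if and only if the optimal closed loop is exponentially $\delta$ISS on bounded sets for small inputs.

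## I. Introduction

A real-time controller works with an approximate model, a positive sampling time, a finite horizon and an inexact solver. Verhoek and Matni [1] make these four choices the variables of a *Design Meta-Problem* (DMP). Their main theorem assumes that the baseline closed loop is $\delta$ISS [2] and that each approximation changes the policy by a sector-bounded amount. Under a small-gain condition, it asserts stability and a performance gap at most proportional to the sum of the sector gains. (The estimate derived in its proof also contains a term that does not vanish with the gains.) The gains are worked out only for the linear quadratic regulator (LQR).

This leaves three questions. What are the gains for a nonlinear plant? Is $\delta$ISS needed, given that it fails as soon as one state has two optimal trajectories? What is the true order of the gap?

*Related work:* Karapetyan et al. [3] bound the gap of a suboptimal controller to first order under incremental stability. Relaxed dynamic programming [4] has been extended to nonlinear model mismatch by Liu et al. [5], under second-order sufficient conditions, and by Moldenhauer et al. [6], uniformly in the horizon. The latter allow input constraints and less regularity than we do, and their bounds are at best of first order. Stability of suboptimal reduced-order schemes is studied in [7]. Higher-order bounds are known for linear quadratic problems [8], [9] and for regular nonlinear problems with small noise [10]. For nonsmooth value functions, [11] constructs convergent smooth feedback laws. We know of no earlier result that identifies the order of the gap for each nonlinear plant, or that derives $\delta$ISS from a performance bound.

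Several of our tools are borrowed. Semiconcavity of value functions, and the link between their differentiability and well-posedness, are classical [12], [13]. Our summation over successive plans follows the be-the-leader argument [14]. Using the initial state as a linear tilt of the cost was suggested by [15]. The lower bound uses exact penalization [16].

*Contributions:* We work under Assumption 1 below, with the optimal baseline and the receding horizon designs of §II-A.

1. We give design gains for nonlinear plants and prove stability under a small-gain condition, without $\delta$ISS.
2. We prove matching upper and lower bounds of order $L\beta(L)$ on the worst-case gap, for every such plant (Theorem 1).
3. We show that the linear rate needs no $\delta$ISS and is never tight under $\delta$ISS. The quadratic rate is equivalent to an exponential form of $\delta$ISS (Theorem 2).

The framework of [1] also admits nonsmooth data, other baselines and other policy classes. We do not treat those.

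*Notation:* $|\cdot|$ is the Euclidean norm, $B_R$ is the closed ball of radius $R$ about the origin, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. We write $z=(x,u)$. For a sampling time $\tau$, put $t_j=j\tau$, $I_j=[t_j,t_{j+1})$, $z_j=z(t_j)$ and $\|y\|_\tau^2=\tau\sum_j|y_j|^2$. Constants $C$ may change from line to line. They depend on the plant, the cost and the radii of the balls involved, but never on the design or the initial state. Proofs are in the appendices.

## II. Problem Formulation

The baseline problem is
$$V(\xi)=\min\Big\{J(z):=\int_0^\infty c(z(t))\,dt\ :\ \dot x=f(z),\ x(0)=\xi\Big\},\tag{1}$$
with Hamiltonian $H(z,p)=c(z)+p\cdot f(z)$.

**Assumption 1.** There are constants $m,M,\gamma>0$ such that:

- (A1) $f$ and $c$ are $C^2$ and vanish at $0$, $c(z)\ge m|z|^2$, and $Df$, $D^2f$, $D^2c$ are bounded by $M$.
- (A2) For every $\xi$ the minimum in (1) is attained, and $V(\xi)\le\gamma|\xi|^2$.
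- (A3) $H_{uu}(x,u,p)\succeq mI$ for all $u$, whenever $p$ is a supergradient of $V$ at $x$.

Condition (A2) is cost controllability. Condition (A3) is a strengthened Legendre condition. It holds automatically if $f=f_0(x)+Bu$ and $c_{uu}\succeq mI$. Problem (1) need not be convex, and its optimal policy may be discontinuous.

### A. Design Approximations

**1) Model.** The controller uses a model $\mathcal M=(\hat f,\hat c)$. The errors $e_f=\hat f-f$ and $e_c=\hat c-c$ vanish at $0$ and satisfy
$$|e_f(z)-e_f(z')|\le L_{\mathcal M}|z-z'|,\qquad |e_c(z)-e_c(z')|\le L_{\mathcal M}(|z|+|z'|)|z-z'|.\tag{2}$$
Order reduction is covered only when decoupling the discarded states changes $f$ and $c$ by no more than (2).

**2) Discretization and horizon.** Let $T=n\tau$ with $n$ an integer. At time $t_k$ the controller measures the state $\hat x_k$ and computes a plan $(z^k_j)_{k\le j<k+n}$ for the problem
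$$\text{minimize}\ \ \tau\sum_{j=k}^{k+n-1}\hat c(z^k_j)\quad\text{s.t.}\quad x^k_{j+1}=x^k_j+\tau\hat f(z^k_j),\quad x^k_k=\hat x_k.\tag{3}$$

**3) Optimization iterations.** After $N$ iterations, the cost $W_k$ of the plan exceeds the global minimum of (3) by at most $\tau L_N^2|\hat x_k|^2$. The input held on $I_k$ is $u^k_k+\Delta_k$, where $|\Delta_k|\le L_N|\hat x_k|$. Thus $L_N$ also covers a sector-bounded policy error of the kind postulated in [1].

The *total gain* of a design is
$$L=L_{\mathcal M}+\tau+e^{-\alpha T}+L_N,\qquad \alpha=\frac{m}{8\gamma}.$$
We abbreviate $\mu=L_{\mathcal M}+\tau$. A *run* $\hat z$ is any closed-loop trajectory of the true plant consistent with these specifications.

### B. Design Constraints

The design must be exponentially stabilizing on $B_R$. Its compute time must satisfy $\mathsf T(N,\tau,T,\mathcal M)\le\tau$. As in [1], the function $\mathsf T$ is given, $L_N$ may depend on the other design parameters, and computational delay is not modeled.

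### C. Problem Statement

Let $\mathcal E_R(L)$ be the supremum of $J(\hat z)-V(\xi)$ over all designs of total gain at most $L$, all $\xi\in B_R$ and all runs from $\xi$. We seek the order of $\mathcal E_R(L)$ as $L\to0$ for a fixed plant, and a DMP whose objective reflects it.

## III. Formalizing the Design Meta-Problem without Incremental Stability

Assumption 1 is in force from here on.

### A. Preliminaries

**Definition 1.** The *incremental modulus* $\beta_R(r)$ is the supremum of $|x(t)-x'(t)|$ over all $t\ge0$ and all pairs of optimal trajectories that start in $B_R$ with $|x(0)-x'(0)|\le r$.

The function $\beta_R$ is nondecreasing and bounded, and $\beta_R(r)\ge r$ for $r\le R$. It need not vanish at $0$. We also use two moduli of the value function:
$$\omega(\xi,r)=\max_{|h|\le r}\big[2V(\xi)-V(\xi+h)-V(\xi-h)\big],$$
$$\Omega_R(r)=\max_{|h|\le r,\ \xi\pm h\in B_R}\big[2V(\xi)-V(\xi+h)-V(\xi-h)\big].$$

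**Lemma 1.** *For $0<R<R'$ and all small $r>0$,*
$$r^2+\Omega_R(r)\le Cr\beta_R(r),\qquad r\beta_R(r)\le C\big(r^2+\Omega_{R'}(r)\big).$$

### B. A Small-Gain Stability Criterion

**Proposition 1.** *For every $R$ there is $L_0>0$ such that, if $L\le L_0$, every run from $\xi\in B_R$ satisfies*
$$|\hat x(t)|\le Ce^{-\alpha t/3}|\xi|,\qquad\|\hat z\|\le C|\xi|.$$

### C. Bounding the Performance Gap

Up to terms of second order, the gap is governed by the second difference of $V$ near the initial state.

**Proposition 2.** *For small $L$, every run from $\xi\in B_R$ satisfies*
$$J(\hat z)-V(\xi)\le\omega(\xi,C\mu|\xi|)+CL^2|\xi|^2.$$

**Proposition 3.** *Let $L$ be small, $\xi\ne0$, $|h|\le L|\xi|/C$ and $\xi\pm h\in B_R$. There is a design of total gain at most $L$, with $\hat f=f$ and an exact solver, whose runs from $\xi+h$ satisfy*
$$J(\hat z)-V(\xi+h)\ge 2V(\xi)-V(\xi+h)-V(\xi-h)-CL^2|\xi|^2.$$

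The proof of Proposition 2 closes a loop between two estimates. The excess cost is at most of order $\mu$ times the distance from an optimal trajectory, plus second-order terms. That distance is in turn controlled by the excess cost and $\omega$. For Proposition 3, we bias the model cost so that the controller, started at $\xi+h$, follows the trajectory that is optimal from $\xi-h$.

### D. The Design Meta-Problem

**Theorem 1.** *Let Assumption 1 hold and fix $0<R_-<R<R_+$. There are $L_0,C>0$ with the following properties. Consider the problem*
$$\begin{aligned}\underset{N,\tau,T,\mathcal M}{\text{minimize}}\quad&(L_{\mathcal M}+\tau)\,\beta_{R_+}(L_{\mathcal M}+\tau)+e^{-2\alpha T}+L_N^2\\ \text{s.t.}\quad&L_{\mathcal M}+\tau+e^{-\alpha T}+L_N\le L_0,\\&\mathsf T(N,\tau,T,\mathcal M)\le\tau.\end{aligned}\tag{4}$$

*(i) Every feasible point of (4) meets the design constraints of §II-B.*

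*(ii) Its performance gap on $B_R$ is at most $C$ times its objective value.*

*(iii) For all $0<L\le L_0$,*
$$C^{-1}L\,\beta_{R_-}(L)\ \le\ \mathcal E_R(L)\ \le\ C\,L\,\beta_{R_+}(L).$$

**Remark 1.** The lower bound holds for every plant satisfying Assumption 1. It concerns the worst design of a given total gain. We do not claim that each term of (4) is separately tight or that $\alpha$ is the best rate. We also give no closed forms for $L_0$ and $C$.

## IV. The Role of Incremental Stability

### A. Linear and Quadratic Rates

Optimal inputs are continuous in time (Lemma 4). Let $\pi^\star(x)$ be the initial input of an optimal trajectory from $x$, chosen arbitrarily if there are several.

**Definition 2.** The optimal closed loop is *exponentially $\delta$ISS on bounded sets* if for every $R$ there are $C,b,\nu>0$ with the following property. Any two solutions of $\dot x=f(x,\pi^\star(x)+v)$ that start in $B_R$, with inputs $v,v'$ bounded by $\nu$, satisfy
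$$|x(t)-x'(t)|\le Ce^{-bt}|x(0)-x'(0)|+C\sup_{s\le t}|v(s)-v'(s)|.$$

**Theorem 2.** *Under Assumption 1, the following hold as $L\to0$.*

*(a) $\mathcal E_R(L)=O(L)$ for every $R$.*

*(b) If some state $\xi$ has two optimal trajectories, then $\mathcal E_R(L)=\Theta(L)$ for every $R>|\xi|$. Otherwise $\mathcal E_R(L)=o(L)$ for every $R$.*

*(c) $\mathcal E_R(L)=\Theta(L^2)$ for every $R$ if and only if the optimal closed loop is exponentially $\delta$ISS on bounded sets.*

Optimal trajectories solve the optimal closed loop, so the $\delta$ISS hypothesis of [1] forces them to be unique, whatever the comparison functions. By (b), the linear rate is therefore never tight under that hypothesis in our setting.

### B. Example

For $\Lambda\ge0$, let
$$\dot x_1=-x_1+u,\qquad \dot x_2=-x_2,\qquad c(z)=|z|^2+\Lambda\cos^2x_1\,\sin^2x_2.$$
Conditions (A1) and (A3) are clear. The input $u\equiv0$ gives the bound in (A2), and minimizers exist by weak compactness in $L^2$ and Fatou's lemma.

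For $\Lambda=0$ this is an LQR problem, and $\mathcal E_R(L)=\Theta(L^2)$.

Now start from $\xi=(0,1)$ and apply $u=1$ on $[0,1]$ and $u=0$ afterwards. Compared with $u\equiv0$, the cost changes by
$$1+\int_0^\infty x_1^2\,dt-\Lambda\int_0^\infty\sin^2x_1\,\sin^2x_2\,dt,$$
which is negative for large $\Lambda$. An optimal input is then nonzero, and by symmetry its negative is also optimal. The theorem of [1] does not apply with the optimal baseline, whereas Theorem 2 gives $\mathcal E_R(L)=\Theta(L)$ for $R>1$.

## V. Conclusions and Outlook

For the smooth unconstrained problems considered here, the worst-case gap has the order of the design gain times the incremental modulus of the optimal trajectories. Stability and a linear bound require no incremental stability. Exponential $\delta$ISS on bounded sets is exactly the condition for a quadratic bound. Active constraints, reduction of fast modes by singular perturbation, and solvers with only local guarantees lie outside this analysis.

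## References

[1] C. Verhoek and N. Matni, "A quantitative framework for navigating controller design tradeoffs under computational constraints," arXiv:2604.24897, 2026.

[2] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Autom. Control*, 47(3), 2002.

[3] A. Karapetyan, E. C. Balta, A. Iannelli and J. Lygeros, "Closed-loop finite-time analysis of suboptimal online control," *IEEE Trans. Autom. Control*, 2025.

[4] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Autom. Control*, 53(9), 2008.

[5] C. Liu, S. Shi and B. De Schutter, "Certainty-equivalence model predictive control: Stability, performance, and beyond," *IEEE Trans. Autom. Control*, 71(7), 2026.

[6] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

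[7] S. Di Gregorio, G. Carnevale and G. Notarstefano, "Suboptimal and reduced-order MPC via timescale separation," arXiv:2606.24641, 2026.

[8] H. Mania, S. Tu and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[9] S. Shi, A. Tsiamis and B. De Schutter, "Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control," *IEEE Trans. Autom. Control*, 71(3), 2026.

[10] F. Messerer, K. Baumgärtner, S. Lucia and M. Diehl, "Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty," arXiv:2403.04559, 2024.

[11] K. Kunisch and D. Vásquez-Varas, "Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions," arXiv:2312.11981, 2023.

[12] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, 2004.

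[13] A. L. Dontchev and T. Zolezzi, *Well-Posed Optimization Problems*, Springer, 1993.

[14] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 71(3), 2005.

[15] A. S. Suggala and P. Netrapalli, "Online non-convex learning: Following the perturbed leader is optimal," arXiv:1903.08110, 2019.

[16] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[17] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, 7(1), 1969.

## Appendix A: Estimates for the Baseline Problem

Fix $R$ and put
$$C_0=4(M+2)^2/m,\qquad R_1=R\max\{1,\sqrt{3\gamma C_0}\},\qquad\rho^2=1+40\gamma R_1^2/m.$$
The gain $L$, and hence $\tau$, is always taken small. By (A1), $|f(z)|\le M|z|$ and $|Dc(z)|\le M|z|$. Along a trajectory of finite cost $x(t)\to0$, and any two such trajectories satisfy
$$|x(t)-x'(t)|^2\le2M\int_t^\infty|z-z'|^2.\tag{5}$$

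The pair $(A,B)=(f_x(0),f_u(0))$ is stabilizable. Otherwise there is $q\neq0$ with $q^*A=sq^*$, $q^*B=0$ and $\operatorname{Re}s\ge0$. Along an optimal trajectory from any $\xi$ we would then have
$$q^*\xi=-\int_0^\infty e^{-st}q^*\big(f(z)-Ax-Bu\big)\,dt=O(|\xi|^2),$$
which is impossible.

Fix $K$ such that $A_K=A+BK$ is Hurwitz. Choose $a>0$ and a Euclidean norm $|\cdot|_P$ in which $A_K$ has logarithmic norm at most $-4a$. If $\|z\|\le\rho$, the Cauchy–Schwarz inequality gives, for any constant $C'$,
$$C'\int_s^t|z|\le a(t-s)+C.\tag{6}$$

A *path* is a function $z\in L^2$ whose state solves $\dot x=f(z)$ on each $I_j$ and jumps by $\tau w_j$ at $t_{j+1}$, where $\|w\|_\tau<\infty$. Trajectories of finite cost are the paths with $w=0$.

**Lemma 2.** *A path with $\|z\|\le\rho$ has a continuous adjoint $\lambda$, tending to zero, with*
$$-\dot\lambda=H_x(z,\lambda)+K^\top g,\qquad g:=H_u(z,\lambda).$$
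*The zero path has adjoint zero. For two such paths,*
$$\sup_t|\lambda-\lambda'|+\|\lambda-\lambda'\|+\|\lambda-\lambda'\|_\tau\le C\|z-z'\|.\tag{7}$$
*For any path $z'$, with $y=x'-x$,*
$$J(z')=J(z)+\lambda_0\cdot y_0+\tau\sum_j\lambda_{j+1}\cdot(w'_j-w_j)+\int_0^\infty g\cdot(u'-u-Ky)+\int_0^\infty Q,\tag{8}$$
*where $Q=H(z',\lambda)-H(z,\lambda)-H_z(z,\lambda)\cdot(z'-z)=O(|z'-z|^2)$.*

*Proof.* The adjoint equation is linear, with matrix $(f_x+f_uK)^\top$ and forcing $O(|z|)$. Since $f_x+f_uK=A_K+O(|z|)$, its transition matrix is $O(e^{-a(t-s)})$ by (6). Integrating backward from infinity defines a bounded $\lambda$ that tends to zero.

The difference $\lambda-\lambda'$ solves the same equation with forcing $O(|z-z'|)$. Hence
$$|\lambda(t)-\lambda'(t)|\le C\int_t^\infty e^{-a(s-t)}|z-z'|\,ds,$$
and the Cauchy–Schwarz and Young inequalities give (7).

Between jumps,
$$c(z')-c(z)+\tfrac{d}{dt}(\lambda\cdot y)=g\cdot(u'-u-Ky)+Q.$$
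Integrating, and using that $y\to0$ along a sequence of times, gives (8). ∎

**Lemma 3 (tracking).** *There is $r_0>0$ with the following property. Let $z$ be a path with $\|z\|\le\rho$. Generate $z'$ from $x'(0)=x(0)+h$ with the input $u'=u+Ky_j+v$ on $I_j$, where $y=x'-x$, and with jumps satisfying*
$$\tau|w'_j-w_j|\le\tau s_j+C\Big(\tau L+\int_{I_j}|z|\Big)|y_j|.$$
*If $\sigma:=|h|+\|v\|+\|s\|_\tau\le3r_0$, then $z'$ is a path and*
$$\sup_j|y_j|+\|y\|_\tau+\|z'-z\|\le C\sigma,\qquad\|u'-u-Ky-v\|\le C\tau\sigma.$$

*Proof.* On $I_j$, Gronwall's inequality gives
$$|y-y_j|\le C\Big(\tau|y_j|+\int_{I_j}|v|\Big),\tag{9}$$
and by (A1),
$$\dot y=A_Ky_j+O\big((|z|+|y_j|)|y_j|+|y-y_j|+|v|\big).$$
As long as $|y_j|$ is below a small constant, it follows that
$$|y_{j+1}|_P\le\Big(1-2a\tau+C\int_{I_j}|z|\Big)|y_j|_P+C\Big(\int_{I_j}|v|+\tau s_j\Big).$$
Iterating and using (6),
$$|y_j|\le Ce^{-at_j}|h|+C\sum_{i<j}e^{-a(t_j-t_i)}\Big(\int_{I_i}|v|+\tau s_i\Big)\le C\sigma.$$
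For small $r_0$ the smallness of $|y_j|$ therefore persists by induction. Young's inequality bounds $\|y\|_\tau$. The hypothesis on the jumps gives $\|w'\|_\tau<\infty$, and (9) gives the remaining bounds. ∎

We say that $z'$ *tracks* $z$. Define the corrected cost
$$\tilde J(z)=J(z)-\tau\sum_j\lambda_{j+1}\cdot w_j.$$
If $\|z\|\le\rho$, $\|w\|_\tau\le r_0$ and $|h|\le r_0$, then
$$V(x(0)+h)\le\tilde J(z)+\lambda_0\cdot h-\|g\|^2/C+C\big(|h|^2+\|w\|_\tau^2\big).\tag{10}$$
To see this, note that $\|g\|\le C$. Track $z$ with $w'=0$, $s_j=|w_j|$ and $v=-\theta g$, where $\theta$ is small. By (8), the resulting trajectory costs at most
$$\tilde J(z)+\lambda_0\cdot h-\big(\theta-C\theta^2-C\tau^2\big)\|g\|^2+C\big(|h|^2+\|w\|_\tau^2\big).$$
Fixing $\theta$ small and taking $\tau\le\theta$ gives (10).

**Lemma 4.** *Let $z^\star$ be an optimal trajectory from $B_{R_1}$, with adjoint $p$.*

*(i) $H_u(z^\star,p)=0$, and for $|h|\le r_0$,*
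$$V(x^\star(t)+h)\le V(x^\star(t))+p(t)\cdot h+C|h|^2.$$

*(ii) $z^\star$ is Lipschitz and $|u^\star|+|p|+|\dot z^\star|\le C|x^\star|$. For $s\le t$,*
$$e^{-C(t-s)}|x^\star(s)|\le|x^\star(t)|\le Ce^{-\alpha(t-s)}|x^\star(s)|.$$

*(iii) There are constants $T_0,R_0>0$ such that, in the expansion (8) about $z^\star$,*
$$\int_0^\infty Q\ge\frac m4\|z'-z^\star\|^2-C\sup_{t\le T_0}|x'-x^\star|^2.$$
*The last term can be omitted if $|x^\star(0)|\le R_0$.*

*Proof.* Every tail of $z^\star$ is optimal. Applying (10) to the tails, first with $h=0$, gives (i).

By (i), $p(t)$ is a supergradient of $V$ at $x^\star(t)$. So (A3) gives $m|u-u^\star(t)|\le|H_u(x^\star(t),u,p(t))|$. Thus, for all $(x,u,\lambda)$,
$$m|u-u^\star(t)|\le|H_u(x,u,\lambda)|+C\big(|x-x^\star(t)|+|\lambda-p(t)|\big).\tag{11}$$
Applying (7) to a tail and using (A2) gives $|p|\le C|x^\star|$. Then (11) at $(x,u,\lambda)=0$ gives $|u^\star|\le C|x^\star|$. Applying (11) at $(z^\star(s),p(s))$ shows that $u^\star$ has a Lipschitz representative with $|\dot u^\star|\le C|x^\star|$.

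The bound $|\dot x^\star|\le C|x^\star|$ gives the lower estimate on $|x^\star(t)|$. The upper estimate follows from (5) and
$$\tfrac d{dt}V(x^\star)=-c(z^\star)\le-(m/\gamma)V(x^\star).$$
This proves (ii).

For (iii), put $e=z'-z^\star$. By (A1) and (A3), at all times
$$Q\ge\tfrac m2|u'-u^\star|^2-C|x'-x^\star||e|\ge\tfrac m4|e|^2-C|x'-x^\star|^2.$$
Since $D^2c(0)\succeq2mI$, we have $D^2c\succeq mI$ on a ball of some radius $\delta$. Once $|z^\star|$ is a sufficiently small fraction of $\delta$,
$$c(z')-c(z^\star)-Dc(z^\star)e\ge\tfrac m2|e|^2\quad\text{for all }z'.$$
This follows from convexity if $|z'|\le\delta$, and from $c(z')\ge m|z'|^2$ otherwise. The term $p\cdot f$ contributes at least $-M|p||e|^2$ to $Q$. By (ii), therefore, $Q\ge\frac m4|e|^2$ after a fixed time $T_0$, and at all times if $|x^\star(0)|$ is small. ∎

Since $R$ is arbitrary, (i) and (ii) apply at every point of a segment. Hence, on bounded sets,
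$$|V(x)-V(x')|\le C(|x|+|x'|)|x-x'|.\tag{12}$$

The next lemma replaces quadratic growth of the cost, which may fail.

**Lemma 5.** *Let $z^\star$ be optimal from $\xi\in B_R$. Let $z$ be a path from $\xi$ with $\|z\|\le\rho$ and $\|w\|_\tau\le r_0$, and let $E\ge\max\{\tilde J(z)-V(\xi),\|w\|_\tau^2\}$. For $0<r\le r_0$,*
$$r\|z-z^\star\|\le C\big(r^2+E+\omega(\xi,r)\big).$$

*Proof.* Taking $h=0$ in (10) gives $\|g\|^2\le CE$. Next add (10) at $h$ to Lemma 4(i) at $-h$, with $|h|=r$ and $h$ opposite to $\lambda_0-p_0$. This gives
$$r|\lambda_0-p_0|\le\omega(\xi,r)+C(E+r^2).\tag{13}$$

Between jumps, the derivatives of $x-x^\star$ and $\lambda-p$ are $O(|z-z^\star|+|\lambda-p|)$. By (11), they are $O(|x-x^\star|+|\lambda-p|+|g|)$. The jumps up to time $T_0$ sum to at most $C\|w\|_\tau$. Gronwall's inequality yields
$$X:=\sup_{t\le T_0}|x-x^\star|\le C\big(|\lambda_0-p_0|+\sqrt E\big).$$
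Now expand about $z^\star$. By (8), Lemma 4(iii) and (7),
$$\tfrac m4\|z-z^\star\|^2-CX^2\le\tilde J(z)-V(\xi)+\tau\sum_j(\lambda-p)_{j+1}\cdot w_j\le E+C\sqrt E\,\|z-z^\star\|.$$
Thus $\|z-z^\star\|\le C(|\lambda_0-p_0|+\sqrt E)$. Multiply by $r$, and use (13) and $r\sqrt E\le r^2+E$. ∎

## Appendix B: Proofs of the Main Results

### A. Plans as Paths

For a point $z=(x,u)$, let $z(s)$ be the true motion from $x$ with the input frozen at $u$. Put
$$D(z)=\hat f(z)-\frac1\tau\int_0^\tau f(z(s))\,ds,\qquad d(z)=\hat c(z)-\frac1\tau\int_0^\tau c(z(s))\,ds,$$
and $\eta(z,\lambda)=d(z)+\lambda\cdot D(z)$.

A *model path* is a path whose input is constant on each $I_j$ and whose jumps are given by $w_j=D(z_j)$. Its samples obey the recursion in (3), and
$$\tau\hat c(z_j)=\int_{I_j}c(z)+\tau d(z_j),\qquad|z(t)-z_j|\le C\tau|z_j|\quad(t\in I_j).\tag{14}$$

**Lemma 6.** *The functions $D$ and $d$ vanish at $0$, and*
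$$|D(z)-D(z')|\le C\mu(1+|z'|)|z-z'|,\qquad|d(z)-d(z')|\le C\mu(|z|+|z'|)|z-z'|.$$

*Proof.* By (2), it suffices to treat $\hat f=f$ and $\hat c=c$. For $s\le\tau$ we have $|z(s)-z|\le C\tau|z|$ and $\partial z(s)/\partial z=I+O(\tau)$. So the derivative of $d$ is $O(\tau|z|)$, which gives the second bound.

Similarly, the derivative of $D$ is $O(\tau(1+|z|))$, and $|D(z)|\le C\tau|z|$. Use the former estimate if $|z-z'|\le1+|z'|$ and the latter otherwise. ∎

Consequently $|\eta(z,\lambda)|\le C\mu|z|(|z|+|\lambda|)$. For $|z'|\le C$ we also have
$$|\eta(z,\lambda)-\eta(z',\lambda')|\le C\mu\big[(|z|+|z'|+|\lambda|)|z-z'|+|z'||\lambda-\lambda'|\big].\tag{15}$$
By Lemma 6 and (14), one model path can track another in Lemma 3 with $v=0$ and $s=0$.

For an optimal trajectory $z^\star$ with adjoint $p$, write $\eta^\star_j=\eta(z^\star_j,p_{j+1})$.

**Lemma 7.** *Let $z^\star$ be optimal from $\xi\in B_{R_1}$, and let $|h|\le L|\xi|$. There is a model path $\bar z$ from $\xi+h$ with*
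$$\tau\sum_{j\ge0}\hat c(\bar z_j)\le V(\xi)+p_0\cdot h+\tau\sum_{j\ge0}\eta_j^\star+CL^2|\xi|^2.$$
*For $h=0$, the right side is at most $2\gamma|\xi|^2$.*

*Proof.* Track $z^\star$ with $v=u^\star_j-u^\star$ on $I_j$ and $w'_j=D(\bar z_j)$. Lemma 3 applies with $s_j=CL|z_j^\star|$, and $\sigma\le CL|\xi|$ by Lemma 4(ii). By (8) and (14),
$$\tau\sum_j\hat c(\bar z_j)=V(\xi)+p_0\cdot h+\tau\sum_j\eta(\bar z_j,p_{j+1})+O(\sigma^2).$$
Since $\bar z_j-z^\star_j=(y_j,Ky_j)$, (15) allows us to replace $\bar z_j$ by $z^\star_j$ at a cost of $O(L^2|\xi|^2)$. The last claim follows from (A2) and $\tau\sum_j|\eta^\star_j|\le CL|\xi|^2$. ∎

### B. Proof of Proposition 1

For small $L$ we have $T\ge2$, $|\hat f(z)|\le(M+1)|z|$ and $\hat c(z)\ge\frac m2|z|^2$. Consider a window of $\lceil1/\tau\rceil$ consecutive stages of a plan. Let $x_j$ be a state in the window or immediately after it. Comparing $x_j$ with each state of the window and averaging gives $|x_j|\le(M+2)\tau\sum_i|z_i|$, with the sum over the window. Hence
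$$|x_j|^2\le C_0\cdot(\text{cost of the window}).\tag{16}$$

We prove by induction that $W_k\le3\gamma|\xi|^2$. Lemma 7 gives this for $k=0$. Suppose it holds for $k$. By (16), all states of plan $k$ lie in $B_{R_1}$. Lemma 7 then gives $W_k\le3\gamma|\hat x_k|^2$.

*Step 1: extending the plan.* Let $Y_j$ be the cost of the stages of plan $k$ from $j$ onward, and put $\epsilon=\tau L_N^2|\hat x_k|^2$. Replacing those stages by the path of Lemma 7 shows that $Y_j\le2\gamma|x^k_j|^2+\epsilon$. Therefore
$$Y_j-Y_{j+1}\ge\tfrac m2\tau|x_j^k|^2\ge2\alpha\tau(Y_j-\epsilon).$$
The last window thus costs at most $\epsilon+Ce^{-2\alpha T}W_k$. By (16), $|x^k_{k+n}|\le CL|\hat x_k|$.

Continue the plan after $t_{k+n}$ by tracking the zero path. This gives a model path $z^k$ on $[t_k,\infty)$. Its norm is at most $C|\hat x_k|$, and its norm after $t_{k+n}$ is at most $CL|\hat x_k|$. For small $L$ its squared norm is at most $4W_k/m+1\le\rho^2$. Let $\lambda^k$ and $g^k$ be given by Lemma 2, and put $b_k=|z^k_k|\ge|\hat x_k|$.

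*Step 2: perturbing the first stage.* In this step and the next we drop the superscript $k$. Let $|\Delta|\le Lb_k$ and $|w'|\le CLb_k$. Let $z'$ start at $\hat x_k$, use the input $u_k+\Delta$ on $I_k$, jump by $\tau w'$ at $t_{k+1}$, and then track $z$ as a model path.

The offset at $t_{k+1}$ has size $\sigma\le C\tau Lb_k$. It is small, because $\tau b_k^2\le2W_k/m$. By Lemmas 2, 3 and 6, each of the following quantities is $O(\tau L^2b_k^2)$:

- $\|z'-z\|^2\le C(\tau|\Delta|^2+\sigma^2)$.
- $\big|\int g\cdot(u'-u-Ky)-\Delta\cdot\int_{I_k}g\big|\le C(\tau^2b_k|\Delta|+\tau|\hat x_k|\sigma)$.
- $\tau\sum_{j>k}\big(|\lambda_{j+1}||D(z'_j)-D(z_j)|+|d(z'_j)-d(z_j)|\big)\le CL(|\hat x_k|+\sigma)\sigma$.
- $\tau\sum_{j\ge k+n}|\hat c(z'_j)-\hat c(z_j)|\le C(L|\hat x_k|+\sigma)\sigma$.
- $\tau\hat c(z'_{k+n})\le C\tau(L|\hat x_k|+\sigma)^2$.

Hence (8) and (14) give, for both $l=k+n-1$ and $l=k+n$,
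$$\int_{I_k}c(z')+\tau\sum_{j=k+1}^{l}\hat c(z'_j)=W_k-\tau\eta(z_k,\lambda_{k+1})+\tau\lambda_{k+1}\cdot w'+\Delta\cdot\int_{I_k}g+O(\tau L^2b_k^2).\tag{17}$$

*Step 3: two comparisons.* First take $\Delta=-\Delta_k$, $w'=D(z'_k)$ and $l=k+n-1$. Then $z'$ is a competing plan at time $t_k$, and its cost is the left side of (17) plus $\tau d(z'_k)$. Lemma 6 and $|\lambda_{k+1}|\le C\min\{1,b_k\}$ give
$$\eta(z'_k,\lambda_{k+1})-\eta(z_k,\lambda_{k+1})=O(L^2b_k^2).$$
So this plan costs $W_k-\Delta_k\cdot\int_{I_k}g+O(\tau L^2b_k^2)$. The solver tolerance forces
$$\Delta_k\cdot\int_{I_k}g\le C\tau L^2b_k^2.$$

Next take $\Delta=\Delta_k$, $w'=0$ and $l=k+n$. Then $z'=\hat z$ on $I_k$, and its next $n$ stages form a competing plan at time $t_{k+1}$. Since $|\hat x_{k+1}|\le Cb_k$, we obtain
$$\int_{I_k}c(\hat z)+W_{k+1}-W_k\le-\tau\eta(z^k_k,\lambda^k_{k+1})+C\tau L^2b_k^2.\tag{18}$$

*Step 4: decrease.* The right side of (18) is at most $C\tau Lb_k^2$. On $I_k$ we have $|\hat z-z^k_k|\le CLb_k$, so the integral is at least $\frac m2\tau b_k^2$. Thus
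$$W_{k+1}\le W_k-\tfrac m4\tau b_k^2\le\big(1-\tfrac23\alpha\tau\big)W_k.$$
This closes the induction and gives $\|\hat z\|^2\le2\|b\|_\tau^2\le24\gamma|\xi|^2/m$. On $I_k$, (16) gives $|\hat x|\le|\hat x_k|+C\tau b_k\le C\sqrt{W_k}$, and the decay estimate follows. ∎

### C. Proof of Proposition 2

Assume $\xi\ne0$, and let $z^\star$ be optimal from $\xi$. Extend $z^k$ to $[0,\infty)$ by setting it equal to $\hat z$ before $t_k$. This leaves its adjoint after $t_k$ unchanged. The extended path starts at $\xi$, has norm at most $\rho$, and has jumps with $\|w\|_\tau\le C\mu|\xi|$. Put
$$S=\sup_k\|z^k-z^\star\|<\infty.$$

By (14) and Step 1 above,
$$\tilde J(z^k)\le\int_0^{t_k}c(\hat z)+W_k-\tau\sum_{j\ge k}\eta(z^k_j,\lambda^k_{j+1})+CL^2|\xi|^2.$$
Sum (18) over the first $k$ steps, and bound $W_0$ by Lemma 7 and the solver tolerance. With $\tilde z_j=z_j^{\min(j,k)}$ and $\tilde\lambda_j=\lambda_{j+1}^{\min(j,k)}$, this gives
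$$\tilde J(z^k)-V(\xi)\le\tau\sum_{j\ge0}\big[\eta_j^\star-\eta(\tilde z_j,\tilde\lambda_j)\big]+CL^2|\xi|^2.\tag{19}$$

We estimate the sum by (15), using three facts.

- The quantities $\|\tilde z\|_\tau$, $\|\tilde\lambda\|_\tau$, $\|z^\star\|_\tau$ and $\tau\sum_j|z^\star_j|$ are at most $C|\xi|$. This follows from Lemma 4(ii), (7) and the preceding proof, since $|\lambda^j_{j+1}|\le C|\hat x_j|$.
- By (7), $|\tilde\lambda_j-p_{j+1}|\le CS$.
- For $t\in I_j$, we have $|\tilde z_j-z_j^\star|\le|z^k(t)-z^\star(t)|+CL(|\tilde z_j|+|z_j^\star|)$. Hence $\|\tilde z-z^\star\|_\tau\le S+CL|\xi|$.

Since $\mu\le L$, there is a constant $C_1$ such that
$$E:=C_1\big(\mu|\xi|S+L^2|\xi|^2\big)$$
bounds both the left side of (19) and $\|w\|_\tau^2$, for every $k$.

Let $C_2$ be the constant of Lemma 5, and take $r=2C_1C_2\mu|\xi|$. Applying that lemma to every $z^k$ gives
$$C_1\mu|\xi|S\le\tfrac12\big(r^2+E+\omega(\xi,r)\big).$$
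Therefore $E\le\omega(\xi,r)+r^2+2C_1L^2|\xi|^2$. Finally, $\tilde J(z^k)\to J(\hat z)$ as $k\to\infty$, so $J(\hat z)-V(\xi)\le E$. ∎

### D. Proof of Proposition 3

Let $\varepsilon>0$ be small and suppose $|h|\le\varepsilon|\xi|/\kappa$. The constant $\kappa\ge4$ is fixed at the end, and the constants before that point do not depend on it. Let $z^\star$ be optimal from $\xi-h$, with adjoint $p$.

*Step 1: a Lipschitz feedback that generates $z^\star$.* For $s<t$, put $\vartheta=\min\{t-s,1\}$. Lemma 4(ii) and (12) give
$$\vartheta|x^\star(s)|^2/C\le\int_s^tc(z^\star)=V(x^\star(s))-V(x^\star(t))\le C|x^\star(s)|\,|x^\star(s)-x^\star(t)|.$$
Lemma 4(ii) also gives $|u^\star(s)-u^\star(t)|\le C\vartheta|x^\star(s)|$. Hence
$$|u^\star(s)-u^\star(t)|\le C|x^\star(s)-x^\star(t)|.$$
Moreover $|u^\star|\le C|x^\star|$. By componentwise Lipschitz extension, there is a globally $C$-Lipschitz map $\psi$ with $\psi(0)=0$ and $u^\star=\psi(x^\star)$.

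*Step 2: the design.* Take
$$\hat f=f,\qquad\hat c=c+\varepsilon\varphi,\qquad\varphi(z)=|x|\,|u-\psi(x)|.$$
Then (2) holds with $L_{\mathcal M}=C\varepsilon$, where we take $C\ge1$. Choose $\tau\le\varepsilon^2$, $e^{-\alpha T}\le\varepsilon$ and $L_N=0$. Minimizers of (3) exist by coercivity. The total gain lies between $\varepsilon$ and $C\varepsilon$, so it is at most $L$ for $\varepsilon=L/C$.

For this design,
$$\eta(z,\lambda)=\varepsilon\varphi(z)+O\big(\tau|z|(|z|+|\lambda|)\big),\qquad\varphi(z^\star)=0.$$
Let $\hat z$ be a run from $\xi+h$, and put
$$G=J(\hat z)-V(\xi-h)-2p_0\cdot h.$$
Sum (18) over all $k$, and bound $W_0$ by Lemma 7 with offset $2h$. Since $\tau\sum_k\varphi(\hat z_k)=\int\varphi(\hat z)+O(\tau|\xi|^2)$, we get
$$G+\varepsilon\int_0^\infty\varphi(\hat z)\le C\varepsilon^2|\xi|^2.\tag{20}$$

*Step 3: $G\ge-C\varepsilon^2|\xi|^2$.* We may assume $G<0$. Put $X=\sup_{t\le T_0}|\hat x-x^\star|$, so that $X\le C|\xi|$. By (8) and Lemma 4(iii),
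$$G\ge\tfrac m4\|\hat z-z^\star\|^2-CX^2.\tag{21}$$
In particular $\|\hat z-z^\star\|\le CX$. Let $\hat\lambda$ be the adjoint of $\hat z$. Applying (10) to $\hat z$ with offset $-2h$, and then (7), gives
$$G\ge2(\hat\lambda_0-p_0)\cdot h-C|h|^2\ge-C|h|(X+|h|).\tag{22}$$

By Lemma 4(ii), there is a constant $\delta>0$ with $|x^\star|\ge2\delta|\xi|$ on $[0,T_0]$. For small $\varepsilon$ we have $2|h|<\delta|\xi|$. Let $t'$ be the first time in $[0,T_0]$ at which $|\hat x-x^\star|=\delta|\xi|$, or $T_0$ if there is none. On $[0,t']$ we have $|\hat x|\ge\delta|\xi|$. Since $\dot x^\star=f(x^\star,\psi(x^\star))$, Gronwall's inequality gives
$$X/C\le\min\{X,\delta|\xi|\}\le C\Big(|h|+\int_0^{t'}|\hat u-\psi(\hat x)|\Big)\le C\Big(|h|+\frac1{|\xi|}\int_0^\infty\varphi(\hat z)\Big).$$
Combining this with (20) and (22),
$$\big(\varepsilon|\xi|/C-C|h|\big)X\le C\varepsilon^2|\xi|^2.$$
For large $\kappa$ this gives $X\le C\varepsilon|\xi|$, and (21) proves the claim.

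*Step 4: conclusion.* Lemma 4(i) gives $p_0\cdot h\ge V(\xi)-V(\xi-h)-C|h|^2$. Therefore
$$J(\hat z)=G+V(\xi-h)+2p_0\cdot h\ge2V(\xi)-V(\xi-h)-C\varepsilon^2|\xi|^2.$$
Subtracting $V(\xi+h)$ completes the proof. ∎

### E. Proof of Lemma 1

Let $z,z'$ be optimal from $\xi,\xi'\in B_R$, where $|\xi-\xi'|\le r$, and let $p,p'$ be their adjoints. By (8) and Lemma 4(i) and (iii),
$$\tfrac m4\|z-z'\|^2-C\beta_R(r)^2\le V(\xi')-V(\xi)-p_0\cdot(\xi'-\xi)\le Cr^2.$$
With (7) and $r\le\beta_R(r)$, this gives
$$|p_0-p'_0|\le C\beta_R(r).\tag{23}$$

Now let $|h|\le r$ and $\xi\pm h\in B_R$. Let $p^\pm$ be the adjoints of optimal trajectories from $\xi\pm h$. By Lemma 4(i) and two applications of (23),
$$2V(\xi)-V(\xi+h)-V(\xi-h)\le(p_0^--p_0^+)\cdot h+Cr^2\le Cr\beta_R(r).$$
This proves the first inequality.

For the second, put $h=\xi-\xi'$ and let $z''$ be the trajectory from $\xi$ that tracks $z'$ with $v=0$. Then $\|z''-z'\|\le Cr$. By (8), and by Lemma 4(i) at $\xi'$ with offset $-h$,
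$$J(z'')-V(\xi)\le V(\xi')+p'_0\cdot h-V(\xi)+Cr^2\le\omega(\xi',r)+Cr^2.$$
For $r\le R'-R$, Lemma 5 now gives $r\|z-z'\|\le C(r^2+\Omega_{R'}(r))$. Apply (5). ∎

### F. Proof of Theorem 1

Part (i) follows from Proposition 1 and the last constraint of (4).

For an integer $k\ge1$, a second difference with step $kh$ at $\xi$ is the sum of the second differences with step $h$ at $\xi+ih$, $|i|<k$, with weights $k-|i|$. Hence
$$\Omega_R(kr)\le k^2\,\Omega_R(r).\tag{24}$$
By Proposition 2, (24) and Lemma 1, the gap on $B_R$ is at most
$$\Omega_{R_+}(C\mu)+CL^2\le C\big(\mu\beta_{R_+}(\mu)+e^{-2\alpha T}+L_N^2\big)\le CL\beta_{R_+}(L).$$
This proves (ii) and the upper bound in (iii).

For the lower bound, (8) and Lemma 4(iii) show that $\omega(\xi,\cdot)=0$ when $|\xi|\le R_0$. Applying Proposition 3 to the remaining centers, and using (24), gives
$$\Omega_R(L)\le C\big(\mathcal E_R(L)+L^2\big).\tag{25}$$

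It remains to show that $\mathcal E_R(L)\ge L^2/C$. Fix $\xi$ with $|\xi|=\min\{R,R_0\}$, and an optimal $z^\star$ from $\xi$. Use the exact model, with $\tau\le L^2$, $e^{-\alpha T}\le L^2$ and $L_N=L/2$. Choose $\Delta_k$ of length $L_N|\hat x_k|$ in the direction of $u^k_k-u_k^\star$, or in any direction if that vector is zero. Then $|\hat u_k-u_k^\star|\ge L_N|\hat x_k|$.

Since $\|\dot{\hat x}\|\le C|\xi|$, we have $|\hat x|\ge|\xi|/2$ on an initial interval of fixed length. Hence, for small $L$,
$$\|\hat u-u^\star\|\ge L_N\|\hat x\|_\tau-C\tau|\xi|\ge L/C.$$
By (8) and Lemma 4(iii), the gap of this run is at least $\frac m4\|\hat u-u^\star\|^2\ge L^2/C$.

Together with (25) and Lemma 1, this gives
$$\mathcal E_R(L)\ge\big(L^2+\Omega_R(L)\big)/C\ge L\beta_{R_-}(L)/C.\qquad∎$$

### G. Proof of Theorem 2

(a) By Lemma 4(ii), $\beta_{R_+}$ is bounded. Apply Theorem 1(iii).

(b) Two optimal trajectories from $\xi$ must have different state components: otherwise Lemma 4(iii), with $\int Q=0$, would make them equal. If two exist, then $\beta_{R_-}(0)>0$ for $|\xi|<R_-<R$, and Theorem 1(iii) gives $\mathcal E_R(L)=\Theta(L)$.

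Now suppose all optimal trajectories are unique. Those starting in a ball are uniformly Lipschitz and decay exponentially at a uniform rate. Every sequence of them therefore has a uniformly convergent subsequence. The limit is optimal, by dominated convergence and continuity of $V$. Hence $\beta_{R_+}(r)\to\beta_{R_+}(0)=0$ as $r\to0$, and $\mathcal E_R(L)=o(L)$.

(c) By Theorem 1(iii), the quadratic rate holds for every $R$ exactly when $\beta_R(r)=O(r)$ for every $R$.

Every optimal trajectory solves the optimal closed loop. Indeed, replacing its tail at a time $t>0$ by any optimal continuation gives an optimal trajectory. The input of that trajectory is continuous, so $u^\star(t)=\pi^\star(x^\star(t))$. Definition 2 with $v=v'=0$ therefore implies $\beta_R(r)=O(r)$.

Conversely, suppose $\beta_R(r)=O(r)$ for every $R$. By (23) and (11), $\pi^\star$ is locally Lipschitz.

Near the origin we use the classical stable manifold argument [17]. There, $H_u=0$ determines $u$ as a $C^1$ function of $(x,p)$, so the state–adjoint system is $C^1$. Its linearization is the Hamiltonian system of an LQR problem with stabilizable $(A,B)$ and positive definite cost. It is therefore hyperbolic, and its local stable manifold is a $C^1$ graph over $x$. By Lemma 4(ii), optimal trajectories that start near the origin lie on this manifold. Thus $\pi^\star$ is $C^1$ near $0$, and the closed-loop Jacobian at $0$ is Hurwitz.

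For small $v$, the system $\dot x=f(x,\pi^\star(x)+v)$ is consequently contracting in a quadratic norm on a small invariant ellipsoid. The estimate of Definition 2 holds there. The unperturbed solutions from $B_R$ are optimal trajectories, so at a common time $T_1$ they all lie in the concentric ellipsoid of half the size. By Gronwall's inequality, for small $\nu$ the perturbed solutions lie in the full ellipsoid at time $T_1$. On $[0,T_1]$ they depend Lipschitz continuously on the initial state and the input. Joining the estimates on $[0,T_1]$ and $[T_1,\infty)$ gives Definition 2. ∎
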